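# The trial-state complexity of monotone multistage stochastic programs with few steps

Claude

*Autonomous unpublished manuscript*

**Abstract** The MIDAS algorithm of Philpott, Wahid and Bonnans bounds monotone Bellman functions by step functions, gaining one step from each trial state at which it solves a stage problem. We ask how many trial states are needed when $m$ well-placed steps per stage would suffice. We consider $T$-stage problems with integer states of $\ell$ bits, monotone stage data, normalized rewards, and finitely supported, stagewise independent noise. We give a randomized algorithm whose upper bound exceeds the best bound certifiable with $m$ steps per stage by at most $\gamma$ in expectation. Up to polynomial factors it uses $2^{O(\sqrt{\ell\log(mT/\gamma)})}$ trial states and mixed integer programs. If the Bellman functions are close to $m$-step functions, its decisions are also nearly optimal. For binary states and $\ell^5\le m\le 2^\ell$, we show that any method that sees the model only at trial states needs $2^{\Omega(\sqrt{\ell\log m})}$ of them to reach a certain fixed accuracy, even if the Bellman functions are exactly $m$-step functions. For such Bellman functions, polynomially many trial states suffice when there is no noise.

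**Keywords** stochastic programming · monotone dynamic programming · oracle complexity · mixed-integer programming

## 1 Introduction

Decomposition methods for multistage stochastic programs rest on the hope that a modest number of cuts describes the Bellman functions well enough. SDDP [17] uses affine cuts for convex problems, and the methods of [22,1,21] extend it to integer variables. Philpott, Wahid and Bonnans [18] replace convexity by monotonicity. Their algorithm, MIDAS, uses the fact that an upper bound at one state also holds at all smaller states.

The convergence theory of these methods does not reward problems for which few cuts suffice. The proof in [18] relies on the finiteness of a discretized state space. The iteration bounds of Lan [14], Zhang and Sun [21] and Leclère [15] grow with a covering number of that space, so they are exponential in its dimension. This leaves a basic question open. If a few steps would solve the problem, how hard is it to do as well without knowing where to put them?

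We study this question for the system

$$x_{t+1}=f_t(x_t,u_t,\xi_t),\qquad x_1=\bar x,\qquad t=1,\dots,T,\tag{1}$$

where $T\ge2$. The decision $u_t$ is chosen from a nonempty set $U_t(x_t,\xi_t)$ after $\xi_t$ is observed, and it earns $r_t(x_t,u_t,\xi_t)$. Any terminal reward is included in $r_T$. The Bellman functions are $V_{T+1}=0$ and $V_t=\mathcal T_tV_{t+1}$, where

$$\mathcal T_tF(x)=\mathbb E_\xi\Big[\max_{u\in U_t(x,\xi)}\{r_t(x,u,\xi)+F(f_t(x,u,\xi))\}\Big].\tag{2}$$

The following assumptions hold throughout.

**(A1)** States lie in $X=\{0,\dots,2^d-1\}^N$, ordered componentwise, with largest element $\top$. We put $\ell=Nd$, so $|X|=2^\ell$. The $\xi_t$ are independent, and each takes at most $M$ values, with known positive probabilities.

**(A2)** We have $0\le r_t\le\bar r_t$, where $\sum_t\bar r_t\le1$. For fixed $x$ and $\xi$, the feasible decisions, their rewards and their successor states are described by a bounded mixed integer linear system.

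**(A3)** If $x\le x'$ and $u\in U_t(x,\xi)$, then some $u'\in U_t(x',\xi)$ satisfies $r_t(x',u',\xi)\ge r_t(x,u,\xi)$ and $f_t(x',u',\xi)\ge f_t(x,u,\xi)$.

Assumption (A3) makes $\mathcal T_t$ preserve nondecreasing functions. It is stronger than monotonicity of the $V_t$, but it is the usual reason for that property. For a reservoir, it says that extra water can be spilled at no cost.

A *trial state* is a pair $(t,x)$ at which an algorithm asks for the systems in (A2), for all outcomes $\xi$. A *trial-state method* learns about $U_t$, $r_t$ and $f_t$ in no other way. MIDAS is such a method.

An *$m$-step function* has the form

$$S(x)=\min\{q^h:\ x\le c^h,\ 1\le h\le m\},\qquad c^h\in X,\quad c^1=\top,\quad q^h\in[0,1].\tag{3}$$

An *$m$-step certificate* is a tuple $S=(S_2,\dots,S_T)$ of such functions that satisfies, with $S_{T+1}=0$,

$$S_t\ge\mathcal T_tS_{t+1},\qquad t=2,\dots,T.\tag{4}$$

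It proves the bound $V_1(\bar x)\le\mathcal T_1S_2(\bar x)$. By (A3), condition (4) holds as soon as each step $(c^h,q^h)$ of $S_t$ has $q^h\ge\mathcal T_tS_{t+1}(c^h)$. Hence MIDAS, started from the constant bounds $\bar V_t=\sum_{s\ge t}\bar r_s$, holds such a certificate after adding $m-1$ steps per stage, however its trial states were chosen.

We prove the following.

1. A trial-state method matches the bound of every $m$-step certificate, to within $\gamma$ in expectation, using
$$\mathrm{poly}(m,T,M,\ell,1/\gamma)\cdot2^{\sqrt{8(\ell+1)\log_2(10mT/\gamma)}}$$
trial states and mixed integer programs (MIPs). This is Theorem 1. If the $V_t$ are close to $m$-step functions, its decisions are nearly optimal (Corollary 1).
2. For binary states and $\ell^5\le m\le2^\ell$, the exponent $\sqrt{\ell\log m}$ is optimal among trial-state methods, up to a constant factor. This holds even if the $V_t$ are exactly $m$-step functions (Theorem 2 and Corollary 3).
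3. That lower bound needs both noise and restricted access. Without noise, exact $m$-step Bellman functions allow polynomially many trial states (Proposition 1). If each stage is mixed integer linear jointly in state and decision, polynomially many MIPs give the guarantee of Theorem 1 (Corollary 2).

The count in Theorem 1 is polynomial in the horizon. It is $|X|^{o(1)}$ whenever $m$, $T$, $M$ and $1/\gamma$ are. We know of no earlier bound with this property for monotone multistage problems.

The horizon is the main obstacle. A step at a cleverly chosen state is only as good as the approximation at the successors of that state. A forward pass need not visit those successors, and searching for them recursively multiplies the work at every stage. We avoid the recursion by storing the stage problem at each trial state, rather than only its value. The stored problems define a relaxation of the dynamics, which can be tightened at all stages simultaneously.

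Several other lines of work are related. For monotone problems, Jiang and Powell [12] prove asymptotic convergence, and Halman et al. [10] give approximation schemes when the state is scalar. Barros and Guigues [5] obtain dimension-free bounds under strong convexity, but these are exponential in $T$.

Our upper bound is of the kind used in approximate linear programming [6]. Shariff and Szepesvári [19] make that approach efficient when features and suitable core states are supplied, whereas we must find both the steps and the states. Query lower bounds are known for linearly representable value functions [20] and for short inductive invariants [7]. As in [20], our hard examples amplify an exponentially small signal across stages.

Our tools are the isolation lemma [16], smoothing by random perturbation [13], Frank–Wolfe steps [9], and a covering lemma of Hunter, Milojević, Sudakov and Tomon [11], which builds on Alon and Frankl [2]. The square root in our exponent is related to the one arising for set disjointness under product distributions [4,11].

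Section 2 collects two lemmas about a single optimization problem, and Section 3 treats problems without noise. Section 4 presents and analyzes the algorithm. Section 5 constructs the hard examples, and Section 6 concludes.

## 2 Static problem

Let $W$ be a set of binary vectors of a common length at most $b$. Let $e:W\to\mathbb R\cup\{-\infty\}$ be finite somewhere. Fix $\lambda>0$, and let $\sigma$ have independent components, uniform on $[0,\lambda]$. Define

$$\Phi(e)=\mathbb E_\sigma\max_{w\in W}\{e(w)+\sigma^{\mathsf T}w\}.\tag{5}$$

The maximizer is almost surely unique, and we denote its law by $\mu$. Drawing a sample from $\mu$ amounts to solving one perturbed problem.

**Lemma 1** *(i) We have $\max e\le\Phi(e)\le\mathbb E_\mu e+b\lambda$.*

*(ii) If $g:W\to[-s,s]$, then $\Phi(e+g)\le\Phi(e)+\mathbb E_\mu g+8bs^2/\lambda$.*

*(iii) Suppose that $e'\le e$ everywhere, and that $e'\le e-\lambda$ on a set of $\mu$-measure at least $a$. Then $\Phi(e')\le\Phi(e)-\lambda a^2/(8b)$.*

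*Proof* Part (i) holds because $0\le\sigma^{\mathsf T}w\le b\lambda$.

Let $\Delta$ be the difference between the best and second best values in (5). The isolation argument of [16] gives

$$\mathbb P(\Delta\le s)\le2bs/\lambda.\tag{6}$$

Indeed, if $\Delta\le s$, then the two best vectors differ in some coordinate $i$, and the maxima over $\{w_i=1\}$ and $\{w_i=0\}$ differ by at most $s$. Given the other components of $\sigma$, this confines $\sigma_i$ to an interval of length $2s$. Summing over $i$ proves (6).

(ii) If $\Delta>2s$, then adding $g$ leaves the maximizer $w$ unchanged, and the maximum changes by $g(w)$. Otherwise the maximum rises by at most $s\le g(w)+2s$. By (6), the second case has probability at most $4bs/\lambda$.

(iii) Put $s=a\lambda/(4b)\le\lambda$. By (6), with probability at least $a/2$ the maximizer lies in the given set and $\Delta>s$. In that event the maximum falls by at least $s$. It never rises. □

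The *join* of points of $X$ is their componentwise maximum. The next lemma is the argument of [11, Lemma 1.11], stated for $X$.

**Lemma 2** *Let $J$ be the join of $k$ independent samples from a distribution $\pi$ on $X$. With probability at least $1/2$,*

$$\pi(\{z:z\le J\})\ge2^{-(\ell+1)/k}.$$

*Proof* Suppose that $\pi(\{z:z\le x\})<2^{-(\ell+1)/k}$. The event $J=x$ requires all $k$ samples to lie below $x$, so it has probability less than $2^{-\ell-1}$. There are at most $2^\ell$ such points $x$. □

## 3 Multistage optimization problems

MIDAS can be slow even when one step suffices. Take $T=2$, binary states, zero rewards and the initial bound $\bar V_2=1$. Let the first stage choose any state with $\lfloor N/2\rfloor$ ones. These states are pairwise incomparable, so the MIDAS bound stays at 1 until all of them have been visited. A single step at $\top$ gives the exact value 0.

Without noise, and with Bellman functions that have the form (3) exactly, there is a simple cure. We raise each trial state as far as possible before recording a step. This is the standard method for learning monotone formulas [3], applied recursively.

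**Proposition 1** *Suppose that $M=1$ and that $V_2,\dots,V_T$ are $m$-step functions. Then $V_1(\bar x)$ and an optimal first-stage decision can be found with at most $mT^2(\ell+1)$ trial states.*

*Proof* For each stage $t$ we store pairs $(c,V_t(c))$. Let $Q_t(x)$ be the least stored value with $c\ge x$, or 1 if there is none. Then $Q_t\ge V_t$.

We compute $V_t(x)$ by a recursive procedure, each call of which uses one trial state. For $t=T$ it solves the stage problem. For $t<T$ it repeats the following.

Solve the stage problem at $x$ with future value $Q_{t+1}$, obtaining a reward $r$ and a successor $y$. Compute $q=V_{t+1}(y)$ recursively. If $q=Q_{t+1}(y)$, return $r+q$ and the decision found. This is correct, since

$$V_t(x)\le r+Q_{t+1}(y)=r+V_{t+1}(y)\le V_t(x).$$

Otherwise raise the coordinates of $y$ in turn, by bisection, as far as is possible while $V_{t+1}$ stays equal to $q$. This takes at most $\ell$ recursive calls and ends at a maximal point $c$ of $\{V_{t+1}\le q\}$. Store $(c,q)$.

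In the representation (3) of $V_{t+1}$, some $h$ has $c\le c^h$ and $q^h=q$. Maximality gives $c=c^h$. The pair is new because $Q_{t+1}(y)>q$. So this case occurs at most $m$ times per stage in the whole run.

The numbers $n_t$ of calls at stage $t$ therefore satisfy $n_1=1$ and $n_{t+1}\le n_t+m(\ell+1)$. Summing over $t$ gives the result. □

Section 5 shows that Proposition 1 fails for $M=2$.

## 4 Multistage stochastic optimization problems

### 4.1 Setting

A *move* at stage $t$ is a pair $w=(z,y)$. Here $z\in X$ is a starting state, and $y=(y_\xi)$ lists a target $y_\xi\in X$ for each outcome. We identify a move with its binary expansion, which has at most $b=(M+1)\ell$ bits. Define

$$\rho_t(x,y)=\mathbb E_\xi\big[\max\{r_t(x,u,\xi):\ u\in U_t(x,\xi),\ f_t(x,u,\xi)\ge y_\xi\}\big],\tag{7}$$

where $\max\emptyset=-\infty$. By (A3), $\rho_t$ is nondecreasing in $x$. For every nondecreasing $F$,

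$$\rho_t(x,y)+\mathbb E_\xi F(y_\xi)\le\mathcal T_tF(x).\tag{8}$$

For $t\ge2$, let $D_t\ni\top$ be the current set of trial states at stage $t$, and put

$$\hat\rho_t(z,y)=\min\{\rho_t(x,y):\ x\in D_t,\ x\ge z\}\ \ge\ \rho_t(z,y).\tag{9}$$

Thus a move from $z$ is credited with whatever can be achieved at every trial state above $z$. For $t=1$, put $\hat\rho_1(\bar x,y)=\rho_1(\bar x,y)$, and $\hat\rho_1(z,y)=-\infty$ if $z\ne\bar x$.

For any tuple $Q=(Q_2,\dots,Q_T)$ of functions from $X$ to $[0,1]$, set $Q_1=Q_{T+1}=0$ and define the *residuals*

$$e_t^Q(z,y)=\hat\rho_t(z,y)+\mathbb E_\xi Q_{t+1}(y_\xi)-Q_t(z),\qquad t=1,\dots,T.\tag{10}$$

Each residual is at most 2, and it is finite at the move $(\bar x,0)$.

**Lemma 3** *For all $Q$ and all sets $D_t$,*

$$V_1(\bar x)\le\bar U:=\sum_{t=1}^T\max_w e_t^Q(w).\tag{11}$$

*Proof* Fix a policy and a history leading to $x_t$. Let $y_\xi$ be the successor state that the policy produces under outcome $\xi$. By (7) and (9), the conditional expectation of $r_t+Q_{t+1}(x_{t+1})-Q_t(x_t)$ is at most $e_t^Q(x_t,y)$. Take expectations and sum over $t$. The terms in $Q$ cancel. □

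### 4.2 Join MIDAS algorithm

The algorithm reduces the smoothed bound

$$\Psi=\sum_{t=1}^T\Phi(e_t^Q)\ \ge\ \bar U.\tag{12}$$

Let $\mu_t$ be the law of the perturbed maximizer of $e^Q_t$. There are two kinds of pass. A join pass tightens $\hat\rho$ by adding trial states, and a fitting pass improves $Q$.

For $C\subseteq X$, let $F_C(x)=0$ if $x\le c$ for some $c\in C$, and let $F_C(x)=1$ otherwise. The class $\mathcal F=\{F_C:|C|\le m\}$ has at most $2^{m(\ell+1)}$ members.

Given $m\ge1$ and $\gamma\in(0,1]$, set

$$\lambda=\frac{\gamma}{10Tb},\qquad \alpha=\frac{\gamma}{10mT},\qquad L=\log_2\frac1\alpha,\qquad k=\Big\lceil\sqrt{2(\ell+1)/L}\,\Big\rceil,$$

$$\tau=\frac{\lambda}{32b}\,\alpha^{k+2}\,4^{-(\ell+1)/k},\qquad K=\Big\lceil\frac{50mT^2(\ell+1)}{\gamma^2}\Big\rceil,\qquad H=\Big\lceil\frac{20}{\tau\gamma}\Big\rceil.\tag{13}$$

**Algorithm 1** Join MIDAS

1. Set $D_t=\{\top\}$ and $Q_t=0$ for $t=2,\dots,T$. Draw $\kappa$ uniformly from $\{0,\dots,H-1\}$.
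2. Perform $\kappa$ passes, choosing the type of each by a fair coin. Within a pass, all samples are drawn independently from the laws $\mu_t$ in force at its start.

   (a) *Join pass.* For each $t=2,\dots,T$, sample $k$ moves from $\mu_t$, and add the join of their starting states to $D_t$.

   (b) *Fitting pass.* For each $t=1,\dots,T$, sample $K$ moves $(z_t^i,y_t^i)$ from $\mu_t$. For each $t=2,\dots,T$, choose $F_t\in\mathcal F$ to minimize
   $$\hat\nu_t(F)=\frac1K\sum_{i=1}^K\big(\mathbb E_\xi F(y^i_{t-1,\xi})-F(z_t^i)\big),\tag{14}$$
   and replace $Q_t$ by $(1-\tau)Q_t+\tau F_t$.
3. Sample a move $(\bar x,y)$ from $\mu_1$. Return $\bar U$ and first-stage decisions $u=(u_\xi)$ that attain $\rho_1(\bar x,y)$.

Every optimization problem here is a MIP that uses the model only at trial states. Formulations are given in the Appendix.

For the analysis, fix an $m$-step certificate $S$, which the algorithm does not know. Its residuals $e_t^S$, $t\ge2$, would be nonpositive if $\hat\rho_t$ were exact. If they are large on the sampled moves, a join pass makes progress. If they are small and $\Psi$ is still too large, a fitting pass does.

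In the next two lemmas, $\Psi^+$ is the value of $\Psi$ after the pass, and expectations are conditional on the current $D_t$ and $Q$.

**Lemma 4** *For a join pass,*

$$\mathbb E[\Psi-\Psi^+]\ge\tau\Big(\sum_{t=2}^T\mathbb E_{\mu_t}e_t^S-T\lambda-\frac\gamma5\Big).$$

*Proof* Enlarging $D_t$ affects only the term $\Phi(e_t^Q)$ of $\Psi$, and cannot increase it. It suffices to show, for each $t\ge2$, that this term falls in expectation by at least

$$\tau\Big(\mathbb E_{\mu_t}e_t^S-\lambda-\frac{\gamma}{5T}\Big).\tag{15}$$

Let $(c^h,q^h)$ be the steps of $S_t$, and put

$$W_h=\{(z,y):\ e_t^S(z,y)>\lambda,\ z\le c^h,\ S_t(z)=q^h\}.$$

These $m$ sets cover $\{e_t^S>\lambda\}$. If each has $\mu_t$-measure less than $\alpha$, then

$$\mathbb E_{\mu_t}e_t^S\le\lambda+2m\alpha=\lambda+\frac{\gamma}{5T},$$

so (15) is nonpositive and there is nothing to prove.

Suppose instead that $\mu_t(W_h)\ge\alpha$ for some $h$, and let $J$ be the new trial state. With probability at least $\alpha^k$, all $k$ sampled moves lie in $W_h$, and then $J\le c^h$. Conditionally on this event, the moves are independent with law $\mu_t(\cdot\mid W_h)$. By Lemma 2, with overall probability at least $\alpha^k/2$ we have both $J\le c^h$ and

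$$\mu_t(W')\ge\alpha\,2^{-(\ell+1)/k},\qquad\text{where }W'=\{(z,y)\in W_h:z\le J\}.$$

In this event, the new value of $\hat\rho_t$ at any $(z,y)\in W'$ is at most

$$\begin{aligned}
\rho_t(J,y)&\le\rho_t(c^h,y)&&\text{since }J\le c^h\\
&\le q^h-\mathbb E_\xi S_{t+1}(y_\xi)&&\text{by (8), (4) and }S_t(c^h)\le q^h\\
&<\hat\rho_t(z,y)-\lambda&&\text{by the definition of }W_h.
\end{aligned}$$

So $e_t^Q$ falls by at least $\lambda$ on $W'$. By Lemma 1(iii), the expected fall in $\Phi(e_t^Q)$ is at least

$$\frac{\alpha^k}{2}\cdot\frac{\lambda}{8b}\,\alpha^2\,4^{-(\ell+1)/k}=2\tau.$$

This is at least (15), because $e_t^S\le2$. □

**Lemma 5** *For a fitting pass,*

$$\mathbb E[\Psi-\Psi^+]\ge\tau\Big(\sum_{t=1}^T\mathbb E_{\mu_t}\big[e_t^Q-e_t^S\big]-\frac{2\gamma}5\Big).$$

*Proof* Let $\nu_t(F)=\mathbb E_{\mu_{t-1}}\mathbb E_\xi F(y_\xi)-\mathbb E_{\mu_t}F(z)$, which is the mean of $\hat\nu_t(F)$. Regrouping the terms of (10) gives, for any tuple $Q'$,

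$$\sum_{t=1}^T\mathbb E_{\mu_t}\big[e_t^Q-e_t^{Q'}\big]=\sum_{t=2}^T\nu_t(Q_t-Q_t').\tag{16}$$

The pass adds to each residual a function bounded in absolute value by $2\tau$. By (13),

$$32Tb\tau/\lambda\le\gamma/5.\tag{17}$$

Lemma 1(ii) and (16) therefore give

$$\Psi-\Psi^+\ge\tau\sum_{t=2}^T\nu_t(Q_t-F_t)-\frac{\tau\gamma}5.\tag{18}$$

We now compare $F_t$ with $S_t$. If $C(s)=\{c^h:q^h\le s\}$, then $S_t=\int_0^1F_{C(s)}\,ds$. Thus $S_t$ is a convex combination of members of $\mathcal F$, and $\hat\nu_t(F_t)\le\hat\nu_t(S_t)$.

Each $\hat\nu_t(F)$ is an average of $K$ independent variables with values in $[-1,1]$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give

$$\mathbb E\,\nu_t(F_t)-\nu_t(S_t)\le\mathbb E\max_{F\in\mathcal F}\big(\nu_t(F)-\hat\nu_t(F)\big)\le\sqrt{\frac{2\ln|\mathcal F|}{K}}\le\frac{\gamma}{5T}.$$

Take expectations in (18), insert this bound, and apply (16) with $Q'=S$. □

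For first-stage decisions $u=(u_\xi)$ and a function $F$ on $X$, write

$$v(u,F)=\mathbb E_\xi\big[r_1(\bar x,u_\xi,\xi)+F(f_1(\bar x,u_\xi,\xi))\big].$$

The *loss* of $u$ is $V_1(\bar x)-v(u,V_2)$.

**Theorem 1** *Assume (A1)–(A3). Algorithm 1 always returns a bound $\bar U\ge V_1(\bar x)$. For every $m$-step certificate $S$,*

$$\mathbb E\,\bar U\le\mathbb E\,v(u,S_2)+\gamma\le\mathcal T_1S_2(\bar x)+\gamma.\tag{19}$$

*The algorithm uses at most $TH$ trial states and $O(TKH)$ MIPs, where*

$$H\le1+\frac{6400\,Tb^2}{\gamma^2}\Big(\frac{10mT}{\gamma}\Big)^3\,2^{\sqrt{8(\ell+1)\log_2(10mT/\gamma)}}.\tag{20}$$

*Proof* The first statement is Lemma 3.

Put $G=\mathbb E_{\mu_1}e_1^S$. When we average the estimates of Lemmas 4 and 5, the residuals $e_t^S$ with $t\ge2$ cancel. So one pass satisfies

$$\begin{aligned}
\mathbb E[\Psi-\Psi^+]&\ge\frac\tau2\Big(\sum_{t=1}^T\mathbb E_{\mu_t}e_t^Q-G-T\lambda-\frac{3\gamma}5\Big)\\
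&\ge\frac\tau2\Big(\Psi-G-\frac{4\gamma}5\Big).
\end{aligned}\tag{21}$$

The second line uses Lemma 1(i) and $Tb\lambda+T\lambda\le\gamma/5$.

Imagine running all $H$ passes, and let $\Psi_i$ and $G_i$ be the values after $i$ of them. Initially $Q=0$, so $\Psi_0\le\sum_t\bar r_t+Tb\lambda\le2$. By (11) and (12), $\Psi_H\ge0$. Summing (21) gives

$$\mathbb E[\Psi_\kappa-G_\kappa]=\frac1H\sum_{i=0}^{H-1}\mathbb E[\Psi_i-G_i]\le\frac{4\gamma}5+\frac4{\tau H}\le\gamma.$$

Now $\bar U\le\Psi_\kappa$. Since $S_2$ is nondecreasing, the returned decisions satisfy $v(u,S_2)\ge e_1^S(\bar x,y)$, and so $\mathbb E\,v(u,S_2)\ge\mathbb E\,G_\kappa$. This proves the first inequality in (19). The second follows from (2).

Each pass adds at most one trial state per stage. It solves $O(TK)$ MIPs, since $k\le K$. Finally,

$$\frac1\tau=\frac{320\,Tb^2}{\gamma}\,2^{(k+2)L+2(\ell+1)/k},$$

and our choice of $k$ makes the exponent at most $3L+\sqrt{8(\ell+1)L}$. This gives (20). □

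*Remark 1* Theorem 1 assumes nothing about the shape of the $V_t$ beyond monotonicity. The certificate may be very inaccurate at states that do not matter. In particular, the algorithm competes with every run of MIDAS that adds at most $m-1$ steps per stage to the initial bounds $\bar V_t$, including runs whose trial states are chosen with full knowledge of the solution.

### 4.3 Multistage stochastic integer programming

If the Bellman functions are close to $m$-step functions, Theorem 1 controls the decisions as well as the bound.

**Corollary 1** *Assume (A1)–(A3), and suppose that there are $m$-step functions with $V_t\le S_t\le V_t+\varepsilon$ for $t=2,\dots,T$. Then*

$$v(u,V_2)\le V_1(\bar x)\le\bar U,\qquad\mathbb E\big[\bar U-v(u,V_2)\big]\le(T-1)\varepsilon+\gamma.$$

*Consider the policy that reruns the algorithm from the current state at each stage $t<T$, and solves the last stage exactly. Its expected reward is at least $V_1(\bar x)-\binom T2\varepsilon-(T-1)\gamma$.*

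*Proof* Let $S_t'=\min\{\bar V_t,\ S_t+(T-t)\varepsilon\}$. This is an $m$-step function with the same corners as $S_t$. Since $S'_{t+1}\le V_{t+1}+(T-t)\varepsilon$, we have

$$\mathcal T_tS_{t+1}'\le\min\{\bar V_t,\ V_t+(T-t)\varepsilon\}\le S_t'.$$

So $S'$ is a certificate, and $S_2'\le V_2+(T-1)\varepsilon$. The first claim follows from (19).

Applied at stage $t$, the same argument bounds the expected loss of the decision there by $(T-t)\varepsilon+\gamma$. The shortfall of the policy is the sum of these expected losses. □

The superpolynomial factor in (20) pays only for the search for trial states. It disappears when the state can be made a variable of the stage problem.

**Corollary 2** *Assume (A1)–(A3), and suppose that each stage is given by bounded mixed integer linear systems jointly in the state and the decision. Then (19) and the conclusions of Corollary 1 can be achieved with $\mathrm{poly}(m,T,M,\ell,1/\gamma)$ MIPs. Each MIP has size polynomial in these parameters and the size of one stage.*

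*Proof* Use $\hat\rho_t=\rho_t$ for $t\ge2$, which can now be modelled directly, and let the join passes do nothing. By (4) and (8), $e_t^S\le0$ for $t\ge2$, so Lemma 4 holds for every $\tau>0$.

Take $\tau=\gamma\lambda/(160Tb)$. Then (17) holds, and hence so does Lemma 5. The proof of (19) applies unchanged, with $H=\lceil20/(\tau\gamma)\rceil=O(T^2b^2/\gamma^3)$. The sizes follow from the Appendix. □

Corollary 2 is in the spirit of the use of NP oracles to solve succinct zero-sum games [8].

## 5 Worst-case examples

We now show that no trial-state method can do substantially better than Theorem 1. Noise is used to hide a difference of size $2^{-k}$ in the value function. A chain of deterministic stages then doubles that difference $k$ times, while keeping it hidden and keeping the number of steps small. The letter $k$ is redefined for this section.

**Theorem 2** *Let $n$ and $j$ be positive integers with $\log_2(2n)\le j\le n/6$, and put $k=\lfloor\sqrt{jn/6}\rfloor$. There is a family of problems satisfying (A1)–(A3), with $X=\{0,1\}^{3n}$, $T=2k+2$ and $M=2$, such that:*

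*(i) in every problem, $V_2,\dots,V_T$ are $2^{4j+1}$-step functions;*

*(ii) every randomized trial-state method that uses at most $2^{k-3}$ trial states returns, on some problem in the family, a first-stage decision with expected loss greater than $1/5$.*

*Proof* The hypotheses give $7\le j\le k\le n/6$ and $jn\ge6k^2$. We write a state as a triple $(A,B,Y)$ of subsets of $I=\{1,\dots,n\}$. The bracket $[P]$ equals 1 if the statement $P$ is true, and 0 otherwise. We call $\{2i-1,2i\}$, $1\le i\le k$, the $i$th *pair*. Let $\Pi_i(Y)=1$ if $Y$ meets each of the first $i$ pairs, and let $\Pi_i(Y)=0$ otherwise.

*The family.* A problem is specified by three hidden objects:

- a set $Y^*\subseteq I$ of size $k$;
- a set $Z$ consisting of one element from each pair;
- a list $\mathcal G$ of $g=4^j$ subsets of $I$.

Define the nondecreasing functions

$$\Gamma(Y)=[Y\text{ meets every member of }\mathcal G],\qquad\chi(A,B)=\Gamma(A)\,[Y^*\subseteq B].$$

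We require that

$$\Gamma(I)=1,\qquad\Gamma(Y)=0\ \text{ whenever }|Y|\le k.\tag{22}$$

Stage 1 chooses any $Y'$ with $|Y'|\le k$, earns nothing, and moves to $(I,I,Y')$.

Stages $t=2,\dots,k+1$ are deterministic. Put $\theta=2^{1-t}$. In state $(A,B,Y)$, the decision consists of a set $Y'$ with $|Y'|\le k$ and one of three options.

| Option | Reward | Next state |
|---|---|---|
| (a) | $0$ | $(I,I,Y')$ |
| (b) | $\theta\,[\lvert Y\rvert>k]$ | $(Y,I,Y')$ |
| (c) | $2\theta\max\{\chi(A,B\cap Y),\ \Gamma(Y)[\lvert Y\rvert>n/2]\}$ | $(A,B\cap Y,Y')$ |

Stage $k+1+i$, for $i=1,\dots,k$, offers no choice and no reward. It removes the $i$th pair from $Y$ and then inserts one element of that pair, chosen uniformly at random.

The last stage leaves the state unchanged and pays

$$\Pi_k(Y)\Big(1-\big[Y\cap\{1,\dots,2k\}\subseteq Z\big]\big(1-\chi(A,B)\big)\Big).\tag{23}$$

The decision sets do not depend on the state. For each decision and outcome, the reward and the successor are nondecreasing in the state. So (A3) holds. The largest stage rewards sum to less than 3, so (A2) holds once all rewards are divided by 3. We postpone this division to the end of the proof.

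*The Bellman functions.* Backward induction from (23) gives, for $i=0,\dots,k$,

$$V_{k+2+i}(A,B,Y)=\Pi_i(Y)\Big(1-2^{i-k}\big[Y\cap\{1,\dots,2i\}\subseteq Z\big]\big(1-\chi(A,B)\big)\Big).\tag{24}$$

We claim that there are constants $\beta_t$ such that

$$\max_{|Y|\le k}V_t(A,B,Y)=\beta_t+2^{2-t}\chi(A,B),\qquad t=2,\dots,k+2.\tag{25}$$

For $t=k+2$, this is (24) with $i=0$. Suppose that it holds for $t+1$, where the coefficient of $\chi$ is $\theta=2^{1-t}$. Apart from the constant $\beta_{t+1}$, the three options at stage $t$ have the following values.

- Option (a) gives $\theta$.
- Option (b) gives $2\theta$ if $\Gamma(Y)=1$, by (22). Otherwise it gives at most $\theta$.
- Option (c) gives $3\theta$ if $\chi(A,B\cap Y)=1$. Otherwise it gives at most $2\theta\,\Gamma(Y)$.

Hence

$$V_t(A,B,Y)=\beta_{t+1}+\theta\max\{1,\ 2\Gamma(Y),\ 3\chi(A,B\cap Y)\}.\tag{26}$$

For $|Y|\le k$ this equals $\beta_{t+1}+\theta+2\theta\,\chi(A,B)\,[Y=Y^*]$, which proves (25). Taking $t=2$ shows that every first-stage decision other than $Y^*$ has loss 1.

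*Counting the steps.* Call a set $\{x:x\le c\}$ a *box*. The intersection of two boxes is a box.

The function (24) is represented by $i$ boxes of height 0, by $g+k$ boxes of height $1-2^{i-k}$, and by the box $X$ of height 1.

In (26), the set $\{V_t\le\beta_{t+1}+2\theta\}=\{\chi(A,B\cap Y)=0\}$ is a union of $g+2k$ boxes. The set $\{V_t\le\beta_{t+1}+\theta\}$ is its intersection with $\{\Gamma(Y)=0\}$, and is a union of $g(g+2k)$ boxes.

Since $g\ge4n^2$, the number of steps in either case is at most

$$1+(g+1)(g+2k)\le2g^2=2^{4j+1}.$$

This proves (i).

*A random problem.* Choose the three hidden objects independently, with $Y^*$ and $Z$ uniform. Each member of $\mathcal G$ omits each element of $I$ independently with probability $2^{-j/k}$. A fixed set $Y$ is then disjoint from a given member with probability $2^{-j|Y|/k}$. Consequently,

$$\begin{aligned}
|Y|\le k&\ \Longrightarrow\ \mathbb P(\Gamma(Y)=1)\le(1-2^{-j})^g\le e^{-2^j}\le e^{-2n},\\
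|Y|>n/2&\ \Longrightarrow\ \mathbb P(\Gamma(Y)=0)\le2^{2j-jn/(2k)}\le2^{-k}.
\end{aligned}$$

So (22) fails with probability at most $2^ne^{-2n}+2^{-k}\le1/2$. We condition on (22), which at most doubles any probability.

*Comparison with a reference problem.* Define a reference problem by replacing the reward of option (c) with $2\theta\,[|Y|>n/2]$, and the reward (23) with $\Pi_k(Y)$. This problem does not involve the hidden objects. The description returned at a trial state lists the options, rewards and successors above, so it depends on the hidden objects only through the rewards.

Fix a trial state $(t,(A,B,Y))$. The random problem and the reference problem can differ there only in the following cases.

- $2\le t\le k+1$, $|Y|\le n/2$ and $Y^*\subseteq Y$. This has probability at most $2^{-k}$.
- $2\le t\le k+1$, $|Y|>n/2$ and $\Gamma(Y)=0$. This has probability at most $2^{1-k}$.
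- $t=T$ and $Y\cap\{1,\dots,2k\}=Z$. This has probability at most $2^{-k}$.

At most one case can apply to a given trial state. So the two problems differ there with probability at most $2^{1-k}$.

Now fix the internal randomness of a method. Run it on the reference problem, stopping it if it asks for more than $2^{k-3}$ trial states. Its trial states, and its output if there is one, are independent of the hidden objects. On the random problem it behaves identically unless the two problems differ at one of these trial states. It therefore returns $Y^*$ with probability at most

$$2^{k-3}\,2^{1-k}+\binom nk^{-1}\le\frac38.$$

Average over the internal randomness and divide the rewards by 3. The expected loss is at least $5/24>1/5$ on the random problem, and hence on some problem in the family. □

**Corollary 3** *Let $N$ be sufficiently large, and let $N^5\le m\le2^N$. Consider the problems satisfying (A1)–(A3) with $X=\{0,1\}^N$, $T\le N$ and $M\le2$, in which $V_2,\dots,V_T$ are $m$-step functions. The least number of trial states with which a randomized trial-state method can guarantee expected first-stage loss at most $1/5$ is*

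$$2^{\Theta(\sqrt{N\log m})}.$$

*Proof* For the upper bound, apply Corollary 1 with $\varepsilon=0$ and $\gamma=1/5$. The polynomial factors in (20) are $m^{O(1)}$, and $\log_2m\le\sqrt{N\log_2m}$.

For the lower bound, apply Theorem 2 with

$$n=\lfloor N/3\rfloor,\qquad j=\min\big\{\lfloor(\log_2m-1)/4\rfloor,\ \lfloor n/6\rfloor\big\},$$

leaving at most two coordinates unused. For large $N$ we have $j\ge\log_2(2n)$, $2^{4j+1}\le m$, $2k+2\le N$ and $k=\Omega(\sqrt{N\log m})$. □

## 6 Conclusion

We have shown how much work is needed to compete with the best placement of $m$ steps per stage in a monotone multistage stochastic integer program. In the setting of Corollary 3, the logarithm of the required number of trial states is, up to a constant factor, the geometric mean of $\log m$ and $\log|X|$. The upper bound holds for any horizon and depends polynomially on it. The lower bound shows that, once noise is present, even exact small step representations of all the Bellman functions do not yield a polynomial trial-state method.

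The results have limits. We count MIPs rather than the time needed to solve them, and these MIPs grow as passes accumulate. The parameters in (13) were chosen for the proof, and we make no claim about practical performance. The lower bound does not cover methods that optimize over the incoming state, such as those based on Lagrangian cuts.

Algorithm 1 stores whole stage problems. We do not know whether the same bound can be reached by a method that, like the original MIDAS, stores only their optimal values.

## Appendix: MIP representations

We allow real coefficients, and we measure the size of a MIP by its numbers of variables and constraints.

For $x,c\in X$, either of which may be variable, the following constraints on binary variables $\zeta_i$ and $\omega$ force $\omega=1$ exactly when $x\le c$:

$$1-2^d\zeta_i\le x_i-c_i\le2^d(1-\zeta_i),\qquad\omega\le\zeta_i\quad(i=1,\dots,N),\qquad\omega\ge\sum_i\zeta_i-N+1.$$

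Given such indicators $\omega_c$ for $c\in C$, the value $F_C(x)$ is the binary variable $\varphi$ determined by

$$\varphi\le1-\omega_c\quad(c\in C),\qquad\varphi\ge1-\sum_{c\in C}\omega_c.$$

Minimizing (14) is therefore a MIP in $m$ variable corners, each with a further binary variable that can switch it off. Also, each $Q_t$ is a linear combination of fewer than $H$ functions $F_C$, so it is linear in variables of this kind.

To represent $\hat\rho_t(z,y)$ for $t\ge2$, introduce for each $x\in D_t$ the indicator $\omega_x$ of $z\le x$, together with a copy $(u_\xi^x)$ of the systems in (A2). Impose

$$y_\xi\le f_t(x,u_\xi^x,\xi)+2^d(1-\omega_x)\mathbf 1\quad\text{for all }\xi,\qquad\eta\le\mathbb E_\xi\, r_t(x,u_\xi^x,\xi)+1-\omega_x.$$

Since $\omega_\top=1$ and rewards lie in $[0,1]$, the constraints with $\omega_x=0$ are redundant. For fixed $(z,y)$, the system is infeasible exactly when $\hat\rho_t(z,y)=-\infty$. Otherwise the largest feasible $\eta$ equals $\hat\rho_t(z,y)$. At $t=1$, a single copy at $\bar x$ suffices. In Corollary 2, a single copy with variable state $z$ suffices.

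The perturbation in (5) is linear in the bits of $(z,y)$. Hence sampling from $\mu_t$ and computing $\max e_t^Q$ are both MIPs. Their size is polynomial in $H$, $m$, $M$, $\ell$ and the size of the systems in (A2).
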